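# Approximation Error of tanh Neural Networks in Sobolev Norm: A Short Proof by Weighted Poincaré Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for *Physics-Informed Neural Networks* (PINNs) rest on the approximation of Sobolev functions by `tanh` networks. Girault, Emonet, Habrard, Patracone and Sebban gave such a bound for two hidden layers, with explicit widths and constants. We present a short, self-contained proof of it. Instead of making the `tanh` windows sharp and estimating their tails, we use each window as the weight of a Poincaré inequality, so that the local estimates add up without loss. The argument proves more: the logarithmic factor disappears, the second layer is smaller, and the constant for each partial derivative does not depend on the dimension.

**Keywords:** Approximation error · Sobolev space · `tanh` activation function · Poincaré inequality.

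## 1 Introduction

A PINN [15] is trained to make the residual of a partial differential equation (PDE) small. Since this residual involves derivatives of the network, the relevant *approximation error* is measured in Sobolev norm. For `tanh` networks, the literature offers two kinds of guarantees: (a) *rates* and (b) *explicit bounds*.

The *rates* (a) go back to Mhaskar [13]; see also [14]. Optimal rates in Sobolev norm, without logarithmic loss, are known for a single hidden layer, recently even with prescribed inner parameters [3,12]. These results have unspecified constants, so they do not say which accuracy a given architecture achieves.

The *explicit bounds* (b) answer this question. They were obtained for two hidden layers in [8], adapted to the Navier-Stokes equations in [7], and extended by Girault et al. [9, thm. 1], whose theorem is our subject. These proofs share a scheme, which also appears in [10] and in the recent account [11]. Local polynomials given by the Bramble-Hilbert lemma are glued with `tanh` windows. The windows are sharpened until distant cubes have a negligible influence. The errors of subnetworks for monomials and products are then propagated through the construction, in [7,8,9] by the Faà di Bruno formula.

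We keep the windowed polynomials and replace their analysis. This paper makes three contributions:

1. We show that **the windows need not be sharp**. Each satisfies a Poincaré inequality, as a direct consequence of $\tanh'=1-\tanh^2$. This replaces the Bramble-Hilbert lemma, the separation of near and distant cubes, the tail estimates and the overlap count.
2. We pass from windowed polynomials to networks by **four substitutions, with no error propagation**.
3. We obtain a **stronger bound**, from which [9, thm. 1] follows with its printed widths and constants. We exclude only two degenerate situations, for which appendix A gives counterexamples to the printed statement.

Several ingredients are borrowed. The gluing is the partition of unity method [1], and the telescoping `tanh` windows come from [8,9]. In finite element analysis, hat functions serve as weights for local averages and Poincaré inequalities [5,16]. Matching the means of derivatives and iterating a Poincaré inequality is the method of [17]. Our lem. 1 is an instance of the spectral gap criteria of [4,6], and the related logistic measure is treated in [2]. Obtaining polynomials as limits of differences of neurons is classical [13,14]. To our knowledge, the use of `tanh` windows as Poincaré weights is new. Our proofs of thm. 1 and thm. 2 rely on none of these references.

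Sec. 2 defines the windows and the notations. Sec. 3 proves our bound and deduces that of [9]. The lemmas on windows are in sec. 4, and those on the derivatives of `tanh` are in sec. 5.

## 2 Preliminary Background and Notations

### 2.1 Windowed Polynomials

Let $\sigma=\tanh$. For an integer $N\geqslant1$, define the steps

$$t_{-1}=1,\qquad t_i(x)=\sigma(x-i)\quad(0\leqslant i\leqslant N),\qquad t_{N+1}=-1,$$

and the windows $\rho_i=(t_{i-1}-t_i)/2$ for $0\leqslant i\leqslant N+1$. On $[0,N]$ they satisfy

$$\sum_i\rho_i=1\qquad\text{and}\qquad 0<\rho_i\leqslant\tfrac12. \tag{1}$$

Indeed, the sum telescopes, and $\sigma$ is strictly increasing with values in $(-1,1)$. The upper bound holds for $1\leqslant i\leqslant N$ because $\sigma$ is 1-Lipschitz. It holds for the two outer windows because $t_0\geqslant0\geqslant t_N$ on $[0,N]$.

On a box $\prod_{l=1}^d[0,N_l]$, let $t^l_i$ and $\rho^l_i$ be the steps and windows of the $l$-th side, and set $\Phi_{\mathfrak i}(\mathbf x)=\prod_l\rho^l_{\mathfrak i_l}(x_l)$. Then $\sum_{\mathfrak i}\Phi_{\mathfrak i}=1$. A *windowed polynomial* of order $m$ is a function

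$$g=\sum_{\mathfrak i}\Phi_{\mathfrak i}\,q_{\mathfrak i}, \tag{2}$$

where the $q_{\mathfrak i}$ are polynomials of total degree less than $m$.

### 2.2 Notations

Fraktur letters denote multi-indices, and $D^{\mathfrak a}$ is the corresponding partial derivative, of order $|\mathfrak a|=\sum_l\mathfrak a_l$. We also use:

- $\Omega\subset\mathbb R^d$: a closed box with sides of lengths $N_1\delta,\dots,N_d\delta$, where the $N_l$ are positive integers,
- $\mu(\Omega)=\delta^d\prod_lN_l$: its volume,
- $M=\binom{m+d-1}{d}$: the number of multi-indices with $|\mathfrak a|<m$,
- $\|\cdot\|$: the norm of $L^2(\Omega)$,
- $|f|_m^2=\sum_{|\mathfrak a|=m}\|D^{\mathfrak a}f\|^2$: the squared Sobolev semi-norm,
- $\|f\|_{W^{k,2}}^2=\sum_{j\leqslant k}|f|_j^2$: the squared Sobolev norm.

A `tanh` network with two hidden layers of widths $w_1,w_2$ is a function $A_3\circ\sigma\circ A_2\circ\sigma\circ A_1$. Here $A_1:\mathbb R^d\to\mathbb R^{w_1}$, $A_2:\mathbb R^{w_1}\to\mathbb R^{w_2}$ and $A_3:\mathbb R^{w_2}\to\mathbb R$ are affine, and $\sigma$ acts on each coordinate.

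## 3 Approximation Bounds in Sobolev Norm

### 3.1 A Bound for `tanh` Networks without Window Parameter

**Theorem 1.** *Let $d,m\geqslant1$, $\delta>0$, $\eta>0$ and $f\in W^{m,2}(\Omega)$. There is a `tanh` network $\hat f$ with two hidden layers, of widths at most*

$$w_1=M+\sum_l(N_l+1)\qquad\text{and}\qquad w_2=2\prod_l(N_l+2), \tag{3}$$

*such that, for every multi-index $\mathfrak a$ of order $k\leqslant m$,*

$$\|D^{\mathfrak a}(f-\hat f)\|\leqslant5\,k!\,(4/3)^{m/2}\,\delta^{m-k}\,|f|_m+\eta. \tag{4}$$

The idea is to measure the error of $q_{\mathfrak i}$ on all of $\Omega$, in the weighted norm $\|u\|_{\mathfrak i}^2=\int_\Omega u^2\,\Phi_{\mathfrak i}$. This norm already accounts for the tails of the window, and

$$\sum_{\mathfrak i}\|u\|_{\mathfrak i}^2=\|u\|^2. \tag{5}$$

The proof uses three facts established later: a Poincaré inequality for $\|\cdot\|_{\mathfrak i}$ (lem. 2), the approximation of (2) by networks (lem. 3), and the bound $|D^{\mathfrak a}\Phi_{\mathfrak i}|\leqslant2\,|\mathfrak a|!\,\Phi_{\mathfrak i}$ (lem. 4).

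*Proof.* Translating $\Omega$ and dilating it by $1/\delta$ preserves the architecture. It multiplies both $\|D^{\mathfrak a}(f-\hat f)\|$ and $\delta^{m-k}|f|_m$ by $\delta^{k-d/2}$. As $\eta$ is arbitrary, we may therefore assume $\delta=1$ and $\Omega=\prod_l[0,N_l]$. By density, we may also assume that $f$ is smooth on $\Omega$.

Choose $q_{\mathfrak i}$ of degree less than $m$ such that

$$\int_\Omega D^{\mathfrak b}(f-q_{\mathfrak i})\,\Phi_{\mathfrak i}=0\qquad\text{for all }|\mathfrak b|<m.$$

This square linear system is invertible, because every nonzero polynomial has a derivative, possibly of order zero, that is a nonzero constant.

For $|\mathfrak b|=j\leqslant m$, apply lem. 2 to $D^{\mathfrak b}(f-q_{\mathfrak i})$ with $r=m-j$. Derivatives of order $m$ annihilate $q_{\mathfrak i}$, so (5) gives

$$\sum_{\mathfrak i}\|D^{\mathfrak b}(f-q_{\mathfrak i})\|_{\mathfrak i}^2\leqslant(4/3)^{m-j}\sum_{\mathfrak i}\sum_{|\mathfrak c|=m}\|D^{\mathfrak c}f\|_{\mathfrak i}^2=(4/3)^{m-j}|f|_m^2. \tag{6}$$

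With $g$ as in (2), we have $f-g=\sum_{\mathfrak i}\Phi_{\mathfrak i}(f-q_{\mathfrak i})$. The Leibniz rule, lem. 4 and the Cauchy-Schwarz inequality for the weights $\Phi_{\mathfrak i}(\mathbf x)$, which sum to 1, give the pointwise bound

$$|D^{\mathfrak a}(f-g)|\leqslant\sum_{\mathfrak b\leqslant\mathfrak a}\binom{\mathfrak a}{\mathfrak b}\,2\,(k-|\mathfrak b|)!\,\Big(\sum_{\mathfrak i}\Phi_{\mathfrak i}\,|D^{\mathfrak b}(f-q_{\mathfrak i})|^2\Big)^{1/2}.$$

Take $L^2$ norms, and use (6) together with $\sum_{|\mathfrak b|=j}\binom{\mathfrak a}{\mathfrak b}=\binom kj$:

$$\|D^{\mathfrak a}(f-g)\|\leqslant2\,k!\sum_{j=0}^k\frac{(4/3)^{(m-j)/2}}{j!}\,|f|_m\leqslant2e^{\sqrt3/2}\,k!\,(4/3)^{m/2}|f|_m.$$

Finally, $2e^{\sqrt3/2}<5$, and lem. 3 provides a network of widths (3) with $\|g-\hat f\|_{W^{m,2}}\leqslant\eta$. □

### 3.2 Instantiation: the Bound of Girault et al.

The bound of [9] involves two further quantities, for which we only need lower bounds.

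The first is $\mathcal P_k=\max_{[-1,1]}|p_k|$, where $p_1=1$ and $p_k=Xp_{k-1}-\frac12(1-X^2)p_{k-1}'$, with the convention $\mathcal P_0=1$. The recursion gives $p_k(1)=1$, so $\mathcal P_k\geqslant1$.

The second is a window parameter $\alpha$, computed from $\delta$ and $\epsilon=3^d\delta^{m+d}/\mu(\Omega)$ by one of two formulas [9, thm. 3 and 4]. Both have the form

$$\alpha=\frac1\delta\max\Big(R_K,\ \frac12\ln\frac{2-\epsilon}{\epsilon},\ \dots\Big), \tag{7}$$

where $R_K$ is the largest zero of $\sigma^{(K+1)}$. The next statement treats both choices at once.

**Theorem 2** ([9, thm. 1]). *Let $d,n\geqslant2$, $K\geqslant1$, $m\geqslant K+1$, $\zeta>0$ and $0<\delta\leqslant1$. Let $f\in W^{m,2}(\Omega)$ with $|f|_m>0$, and let $\alpha\delta\geqslant R_K$. If $K=1$, assume also $\alpha\delta\geqslant1/7$. There is a `tanh` network $\hat f$ with two hidden layers, of widths at most*

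$$3\Big\lceil\frac{m+n-2}2\Big\rceil M+\sum_l(N_l-1)\qquad\text{and}\qquad3\Big\lceil\frac{d+n}2\Big\rceil\binom{2d+1}{d}\prod_lN_l,$$

*such that, for all $0\leqslant k\leqslant K$,*

$$\|f-\hat f\|_{W^{k,2}}\leqslant2^{\min(1,2k)}\,3^{3d/2}\,(1+\zeta)\,\mathcal C_{k,m,d}\;\mathcal P_k^d\,\alpha^k\delta^m\,|f|_m, \tag{8}$$

*where*

$$\mathcal C_{k,m,d}=\max_{0\leqslant l\leqslant k}\binom{d+l-1}{l}^{1/2}\frac{\sqrt{(m-l)!}}{\lceil(m-l)/d\rceil!}\Big(\frac{3\sqrt d}{\pi}\Big)^{m-l}.$$

*Remark 1.* The conditions $|f|_m>0$ and, for $K=1$, $\alpha\delta\geqslant1/7$ are not written in [9]. Neither can be dropped (appendix A), although we do not claim that $1/7$ is optimal. By (7), the second holds whenever $\epsilon\leqslant6/7$. It always holds for the Lambert formula [9, thm. 4], because $W_{-1}\leqslant-1$ gives $\alpha\delta\geqslant K/2$.

*Proof.* We take the network of thm. 1 with $\eta=\zeta\delta^m|f|_m$. It only remains to compare numbers.

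*Widths.* Since $M\geqslant d+1$, we have $w_1\leqslant3M+\sum_l(N_l-1)$. Moreover, $w_2\leqslant2\cdot3^d\prod_lN_l$. Finally, $\binom{2d+1}{d}\geqslant3^d$, since this binomial equals 3 for $d=1$ and its successive ratios are $2(2d+3)/(d+2)\geqslant3$.

*Constants.* There are $\binom{d+j-1}{j}\leqslant(j+1)(d/2)^j$ multi-indices of order $j$. Summing the squares of (4) and using $\delta\leqslant1$ gives $\|f-\hat f\|_{W^{k,2}}\leqslant(1+\zeta)B_k\,\delta^{m-k}|f|_m$, where

$$B_k^2=25\,(4/3)^m\sum_{j=0}^k(d/2)^j\,j!\,(j+1)!\leqslant50\,(2d/3)^m\,k!\,(k+1)!.$$

The numbers $a_m=m!/(\lceil m/2\rceil!)^2$ satisfy $a_2=2$, $a_3=3/2$ and $a_{m+2}\geqslant2a_m$ for $m\geqslant2$. Hence $a_m\geqslant2^{m/2-1}$, and the term $l=0$ of the maximum gives

$$\mathcal C_{k,m,d}^2\geqslant a_m\,(9d/\pi^2)^m\geqslant\tfrac12\,1.9^m\,(2d/3)^m.$$

As $3^{3d}\geqslant729$ and $m\geqslant k+1$, we obtain

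$$\frac{B_k^2}{3^{3d}\,\mathcal C_{k,m,d}^2}\leqslant T_k:=0.075\,\frac{k!\,(k+1)!}{1.9^k}.$$

Since $\mathcal P_k\geqslant1$, it suffices to check that $T_0\leqslant1$, which is clear, and that $T_k\leqslant4(\alpha\delta)^{2k}$ for $1\leqslant k\leqslant K$.

For $K\geqslant2$, lem. 5 gives $\alpha\delta\geqslant0.32K$. Thus $\alpha\delta\geqslant1/7$ in all cases, and $T_1<4/49$ settles $k=1$. For $2\leqslant k\leqslant K$, we use $\alpha\delta\geqslant0.32k$ and Stirling's bound $k!\leqslant e\sqrt k\,(k/e)^k$:

$$\frac{T_k}{(\alpha\delta)^{2k}}\leqslant\frac{0.075\,e^2\,k(k+1)}{(1.9\cdot0.32^2\,e^2)^k}\leqslant0.6\,\frac{k(k+1)}{1.4^k}<4.$$

The last inequality holds because $k(k+1)/1.4^k$ is largest at $k=5$ and $k=6$, where it is less than 6. □

### 3.3 Consequence for PINNs

Let $L$ be a linear differential operator of order $K<m$ with bounded coefficients. With $\eta=\delta^m$, thm. 1 bounds the residual $\|L\hat f-Lf\|$ by $O(\delta^{m-K})$ as $\delta\to0$. The bound (8) carries an additional factor $\ln^K(1/\delta)$ through $\alpha^K$. For two space variables and time ($d=3$), **the second layer has $2\prod_l(N_l+2)$ neurons instead of at least $315\prod_lN_l$**. Like [9, thm. 1], and unlike [7,8], our statements do not bound the size of the weights.

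## 4 Smoothing Windows of Fixed Slope

In this section and the next, $\delta=1$ and $\Omega=\prod_l[0,N_l]$.

### 4.1 Windows as Poincaré Weights

**Lemma 1.** *Let $\rho=\rho_i$ be a window on $[0,N]$, and let $u\in C^1([0,N])$ satisfy $\int_0^Nu\rho=0$. Then*

$$\int_0^Nu^2\rho\leqslant\frac43\int_0^N(u')^2\rho.$$

*Proof.* Put $s=(t_{i-1}+t_i)/2$. Every step, including the constants $\pm1$, solves $t'=1-t^2$. Therefore

$$\rho'=-2s\rho\qquad\text{and}\qquad s'=1-s^2-\rho^2.$$

Let $v(x)=\rho(x)^{-1}\int_0^xu\rho$. Then $v(0)=v(N)=0$, $(\rho v)'=\rho u$ and $v'=u+2sv$. The product rule gives

$$(s\rho v^2)'=\rho\,\big[(u+sv)^2+(1-\rho^2)v^2-u^2\big].$$

The left side has integral zero, and $1-\rho^2\geqslant3/4$ by (1). Hence $\int v^2\rho\leqslant\frac43\int u^2\rho$. Integration by parts and the Cauchy-Schwarz inequality now yield

$$\int u^2\rho=-\int u'v\rho\leqslant\Big(\int(u')^2\rho\Big)^{1/2}\Big(\frac43\int u^2\rho\Big)^{1/2},$$

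which proves the claim. □

A single induction, modeled on the usual tensorization argument, extends this to any order and dimension.

**Lemma 2.** *Let $r\geqslant0$, and let $u$ be smooth on $\Omega$ with $\int_\Omega(D^{\mathfrak c}u)\,\Phi_{\mathfrak i}=0$ for all $|\mathfrak c|<r$. Then*

$$\|u\|_{\mathfrak i}^2\leqslant(4/3)^r\sum_{|\mathfrak c|=r}\|D^{\mathfrak c}u\|_{\mathfrak i}^2.$$

*Proof.* Normalize $\Phi_{\mathfrak i}\,d\mathbf x$ to a product of probability measures, with expectation $\mathbb E$. We argue by induction on $r+d$. The case $r=0$ is trivial. If $d=0$ and $r\geqslant1$, then $u$ is a constant with mean zero, so $u=0$.

Otherwise, let $\bar u$ be the weighted mean of $u$ in the last variable. Applying lem. 1 in that variable gives

$$\mathbb E\,u^2=\mathbb E\,(u-\bar u)^2+\mathbb E\,\bar u^2\leqslant\tfrac43\,\mathbb E\,(\partial_du)^2+\mathbb E\,\bar u^2.$$

The function $\partial_du$ satisfies the hypothesis for $(r-1,d)$, and $\bar u$ satisfies it for $(r,d-1)$. By induction, the right side is at most

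$$(4/3)^r\sum_{|\mathfrak c|=r,\ \mathfrak c_d\geqslant1}\mathbb E\,(D^{\mathfrak c}u)^2+(4/3)^r\sum_{|\mathfrak c|=r,\ \mathfrak c_d=0}\mathbb E\,(D^{\mathfrak c}\bar u)^2.$$

When $\mathfrak c_d=0$, we have $D^{\mathfrak c}\bar u=\overline{D^{\mathfrak c}u}$, so $\mathbb E\,(D^{\mathfrak c}\bar u)^2\leqslant\mathbb E\,(D^{\mathfrak c}u)^2$ by Jensen's inequality. □

### 4.2 From Windows to Networks

**Lemma 3.** *Every windowed polynomial $g$ of order $m$ is a limit in $C^m(\Omega)$ of `tanh` networks with two hidden layers of widths at most (3).*

*Proof.* We use the two families

$$L_h(v)=\frac{e^{hv}-1}{h},\quad L_0(v)=v,\qquad\text{and}\qquad E_h(v)=\frac{e^v}{1+he^v},\quad E_0(v)=e^v.$$

Both are smooth in $(h,v)\in[0,1]\times\mathbb R$. Each substitution below therefore produces a smooth function of $(h,\mathbf x)$ on the compact set $[0,1]\times\Omega$, which equals the previous function at $h=0$. The change thus tends to zero in $C^m(\Omega)$ as $h\to0$. At each step we fix a small $h>0$ before going on to the next.

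Call the $\sum_l(N_l+1)$ functions $\sigma(x_l-i)$, $0\leqslant i\leqslant N_l$, *step neurons*. Let $\mathcal S$ be the family of sets containing at most one step neuron per coordinate. It is closed under taking subsets, and $2|\mathcal S|=w_2$. Expanding the windows gives

$$g=\sum_{S\in\mathcal S}p_S\prod_{t\in S}t,\qquad\deg p_S<m.$$

1. Replace each $t$ by $L_h(t)$ and expand. The result has the form $\sum_{S\in\mathcal S}\tilde p_S\,e^{u_S}$, with $u_S=h\sum_{t\in S}t$ and $\deg\tilde p_S<m$.
2. Replace each $\tilde p_S$ by $L_h(\tilde p_S)$. The result is a linear combination of $w_2$ exponentials $e^{u+p}$, where $u$ is a linear combination of step neurons and $p$ is a polynomial of degree less than $m$.
3. In each $p$, replace every $x_l$ by $L_h(x_l)$. All the $p$ become linear combinations of the same $M$ exponentials $e^{h\,\mathfrak a\cdot\mathbf x}$, $|\mathfrak a|<m$.
4. Replace each of the $M$ inner and $w_2$ outer exponentials $e^v$ by

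$$E_h(v)=\frac1{2h}\Big(1+\sigma\Big(\frac{v+\ln h}2\Big)\Big).$$

The final function is a `tanh` network. Its first layer consists of the step neurons and $M$ others, and its second layer has $w_2$ neurons. □

## 5 Two Facts on the Derivatives of tanh

**Lemma 4.** *For every multi-index $\mathfrak a$, we have $|D^{\mathfrak a}\Phi_{\mathfrak i}|\leqslant2\,|\mathfrak a|!\,\Phi_{\mathfrak i}$.*

*Proof.* Let $w=\sigma'/2$, and write $\sigma(x)=\cos\theta$ with $\theta\in(0,\pi)$. Then $\theta'=-\sin\theta$ and $w'=-2w\cos\theta$. For any integer $j\geqslant0$, it follows that

$$(w\cos j\theta)'=-w\,\big[(1+\tfrac j2)\cos(j+1)\theta+(1-\tfrac j2)\cos(j-1)\theta\big].$$

The absolute values of the two coefficients sum to $\max(2,j)$. By induction, $w^{(k)}/w$ is a linear combination of $\cos j\theta$, $0\leqslant j\leqslant k$, whose coefficients have absolute sum at most

$$c_k=\prod_{j=0}^{k-1}\max(2,j)\leqslant2\,k!.$$

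In particular, $|w^{(k)}|\leqslant c_kw$.

Each window has the form $\rho_i(x)=\int_Jw(x-y)\,dy$, where $J$ is $(-\infty,0)$, $(i-1,i)$ or $(N,\infty)$. Hence $|\rho_i^{(k)}|\leqslant c_k\rho_i$. The factors defining $c_k$ are nondecreasing, so $\prod_lc_{\mathfrak a_l}\leqslant c_{|\mathfrak a|}$, and the claim follows. □

The second fact is used only to compare constants in sec. 3.2.

**Lemma 5.** *For $K\geqslant2$, we have $R_K\geqslant0.32K$.*

*Proof.* From $\sigma^{(3)}=2\sigma'(3\sigma^2-1)$ and $\sigma^{(4)}=8\sigma\sigma'(2-3\sigma^2)$, we get $R_2=\operatorname{atanh}\sqrt{1/3}>0.65$ and $R_3=\operatorname{atanh}\sqrt{2/3}>1.14$.

Let $K\geqslant4$, $x>0$ and $z=e^{-2x}$. Differentiating $\sigma(x)=1+2\sum_{j\geqslant1}(-z)^j$ gives

$$\sigma^{(K+1)}(x)=(-2)^{K+2}\,z\,F(z),\qquad F(z)=\sum_{j\geqslant1}j^{K+1}(-z)^{j-1}.$$

At $z=2^{-K}$ the series alternates. From the second term on, the ratio of successive absolute values is at most $\frac32(3/4)^K<1$. Hence $F(2^{-K})\leqslant1-2+3(3/4)^K<0$. As $F(0)=1$, the function $F$ vanishes in $(0,2^{-K})$, so $R_K>\frac K2\ln2>0.32K$. □

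## 6 Conclusion

When each local polynomial is fitted and measured against its own window, the tails of the `tanh` windows need no separate treatment. The bound of [9] then follows from a one-dimensional Poincaré inequality, a bound on the derivatives of the windows, and four substitutions. The same argument shows that the window parameter $\alpha$, and the logarithm it brings, are not needed for this architecture.

## A The Two Degenerate Situations

This appendix justifies rem. 1. It is not used in the proofs above.

**Polynomials.** If $|f|_m=0$, then $f$ is a polynomial, and (8) requires $\hat f=f$ on $\Omega$. A `tanh` network is real analytic and bounded on $\mathbb R^d$, so this is possible exactly when $f$ is constant. For the other polynomials of degree less than $m$, thm. 1 gives the best possible substitute, namely an arbitrarily small error.

**Vanishing window parameter for $K=1$.** Take $d=m=n=2$, $\delta=1$ and $\Omega=[0,3]^2$, so that $\epsilon=1$. The formula of [9, thm. 3] has a free parameter $\xi\in(0,2)$ and here reads

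$$\alpha=\max\Big(0,\ \frac1\xi\ln\frac4{(2-\xi)e}\Big).$$

This tends to zero through positive values as $\xi$ decreases to $2-4/e$. Without a lower bound on $\alpha\delta$, the case $k=1$ of (8) would make every smooth non-affine $f$ an $L^2$ limit of networks of fixed widths. We show that this is false.

The real exponential field is o-minimal [18]. Consequently, in any family of subsets of $\mathbb R$ definable in that field, the number of connected components is uniformly bounded. Apply this to the zero sets of the analytic functions $x_1\mapsto\hat f(x_1,x_2)$, with $x_2$ and the weights as parameters. We obtain an integer $Z\geqslant1$ such that each of these functions either vanishes identically or has at most $Z$ zeros.

Let $f(\mathbf x)=\sin(\pi Zx_1)$, which has $3Z$ half-periods on $[0,3]$, and fix $x_2$. If $f\hat f$ were positive somewhere in every half-period, then $\hat f(\cdot,x_2)$ would change sign at least $3Z-1>Z$ times. Hence $f\hat f\leqslant0$ throughout some half-period, on which $\int(f-\hat f)^2\,dx_1\geqslant1/(2Z)$. Integrating in $x_2$ gives $\|f-\hat f\|^2\geqslant3/(2Z)$ for every network of these widths.
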